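# Attitudes to Risk in Scenario Design

Claude

*Autonomous unpublished manuscript*

**WHICH SMOOTH TRADE-OFFS BETWEEN COST QUANTILES CAN BE OPTIMIZED FROM DATA, AND AT WHAT PRICE**

When a cost is convex in its $d$ design variables, the scenario approach delivers a design from a number of samples that depends neither on the uncertainty set nor on its distribution. Garatti and Campi [1] used this fact to plot cost against violation probability, leaving users to pick a point according to their attitude to risk. Each point of the plot, however, belongs to a different design and constrains only one quantile of its cost. A user who cares about both typical and rare performance needs a single design that balances several quantiles. This article determines which smooth ways of striking that balance can be optimized from a distribution-free number of scenarios.

An attitude is modeled as an increasing function $\rho$ of the cost quantiles at $m$ risk levels, the smallest of which is $\varepsilon$. With confidence $1-\beta$, the design must attain the optimal value of $\rho$ once the risk levels are relaxed by a factor $1+\eta$. No tolerance is allowed on the cost.

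The main result is a dichotomy. Let $d,m\ge2$ and $\beta\le1/4$, let $\eta$ be small compared with the spacing of the levels, and let $\rho$ be twice continuously differentiable with positive partial derivatives.

- If $\rho$ is not quasiconvex, **no number of scenarios suffices** for all convex problems, whatever the method.
- If $\rho$ is quasiconvex, a finite number suffices. When the levels are at most $1/2$, are spaced by factors of at least two, and $\eta\le1/m$, the necessary and sufficient number is, up to absolute constants,

$$\frac{(d+m)\ln(1/\eta)+\ln(1/\beta)}{\varepsilon\eta^2}. \tag{1}$$

Thus every quantile in the trade-off is as expensive as a design variable, even when $d=2$.

The problem is formulated in "Principles." The method and the theorems are in "Algorithms," which also treats prescribed cost profiles, arbitrarily many levels, and costs of finite resolution. An example and the proofs close the article. All results concern the amount of data, and the algorithms are not claimed to run in polynomial time.

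## PRINCIPLES

Let $\ell(\theta,\delta)\ge0$ be the cost of a design $\theta\in\Theta\subset\mathbb R^d$ under an outcome $\delta\in\Delta$, and let $\delta$ have law $\Pr$. The cost violation probability and the cost quantile at risk level $\alpha$ are

$$V(\theta,t)=\Pr\{\ell(\theta,\delta)>t\},\qquad q_\alpha(\theta)=\min\{t\ge0:V(\theta,t)\le\alpha\}.$$

The approach of [1] aims to minimize $q_\alpha$ for one $\alpha$ at a time.

### The Multilevel Approach

Fix levels $1>\varepsilon_1>\dots>\varepsilon_m=\varepsilon>0$, and write

$$q(\theta)=\big(q_{\varepsilon_j}(\theta)\big)_{j=1}^m,\qquad q^\eta(\theta)=\big(q_{(1+\eta)\varepsilon_j}(\theta)\big)_{j=1}^m .$$

Both vectors belong to the cone $\mathcal C=\{t:0\le t_1\le\dots\le t_m\}$.

An *attitude* is a continuous function $\rho:\mathcal C\to\mathbb R$ such that $\rho(t)<\rho(t')$ whenever $t_j<t'_j$ for all $j$. By continuity, it is nondecreasing. It is *quasiconvex* if its sublevel sets are convex. It is *smooth* if, in the interior of $\mathcal C$, it is twice continuously differentiable with positive partial derivatives.

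Let $\rho^*=\inf_\theta\rho(q(\theta))$. A design $\hat\theta$ is *$\eta$-optimal* if

$$\rho\big(q^\eta(\hat\theta)\big)\le\rho^*. \tag{2}$$

Weighted sums $\sum_jw_jt_j$, with $w_j>0$, are discrete versions of Yaari's criterion [2]. Sums $\sum_jw_ju(t_j)$, with $u$ increasing, are rank-dependent criteria [3]. A different kind of attitude is the *specification*

$$\rho(t)=\max_j t_j/c_j,\qquad 0<c_1<\dots<c_m. \tag{3}$$

Here $\rho(q(\theta))\le1$ says that the design meets a prescribed cost-violation profile, which is a first-order dominance constraint [4]. Specifications are convex but, for $m\ge2$, not smooth.

### A Clarifying Remark

Minimizing $\rho$ of the empirical quantiles is not justified by convexity alone. Place $L$ points on a circle. Let $\delta$ be a random subset containing each point independently with probability $1/2$, and let $\ell(\theta,\delta)$ be the distance from $\theta$ to the convex hull of $\delta$ and the center. If $L$ is much larger than $2^N$, some point is likely to have zero cost in all $N$ scenarios, although its cost is positive half of the time. Empirical quantiles therefore admit no distribution-free uniform error bound.

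In this example the center is a better design, and convexity lets a scenario method find it. The lower bounds below show that a second quantile can rule out such interior designs.

### Some Bibliographical Notes

For $m=1$, guarantees of the form (2) come from sampling and discarding [5], [6], which builds on [7], [8]. Recent refinements are in [9]. The works closest to the multilevel problem certify the risks of a computed solution. They cover several chance constraints [10], several criteria [11], and all empirical costs of a min-max design [12]. Comparisons with the true optimum are available under finiteness or Lipschitz conditions [13], and for general risk functionals under complexity bounds on the class of losses [14]. Convexity implies none of these conditions. To our knowledge, neither the dichotomy nor the order (1) was known.

Several tools are borrowed. Building a menu on one sample and selecting from it on another follows [15]. The menu is counted by the argument of Clarkson and Shor [16], used for violated constraints in [17]. The block argument in the proof of Theorem 1 is from [18], and Theorem 4 uses the passage from realizable to agnostic compression in [19].

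Random caps at extreme points were used in [20] to defeat empirical risk minimization, and a logarithm is known to be necessary for general agnostic compression schemes [21]. The new ingredients of the lower bounds are three constructions in which the quantiles of a convex cost confine *every* method to such caps.

## ALGORITHMS

**Assumption 1 (Convexity).** The set $\Theta$ is nonempty, compact, and convex. The cost is measurable in $\delta$, and continuous and convex in $\theta$.

Nothing else is assumed about $\Delta$ or $\Pr$. As is customary, measurability of the solution maps is taken for granted. The letters $c$ and $C$ without subscripts denote positive absolute constants.

### The Multilevel Discarding Algorithm

Let $\rho$ be quasiconvex. The algorithm searches over pairs $(\theta,t)\in\Theta\times\mathcal T$, where $\mathcal T$ is a convex set of dimension $p$:

- in general, $\mathcal T=\mathcal C$ and $p=m$;
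- for a specification, $\mathcal T=\{s(c_1,\dots,c_m):s\ge0\}$ and $p=1$.

In both cases, every $t\in\mathcal C$ lies below a point of $\mathcal T$ with the same value of $\rho$.

A scenario $\delta$ assigned to level $j$ gives the constraint $\ell(\theta,\delta)\le t_j$. The *solution* of a finite set of constraints is the feasible pair that minimizes $\rho(t)$, with ties broken by the least Euclidean norm of $(\theta,t)$.

**TABLE 1. Multilevel discarding.**

*Input:* $\rho$, the levels, $\eta$, $\beta$. *Output:* $(\hat\theta,\hat t)$.

1. Set $\gamma=\eta/5$. Repeatedly let the largest ungrouped level lead a group consisting of all ungrouped levels within a factor $1+\gamma$ of it. Give each group one common threshold. In the following steps, $\varepsilon_j$, $m$, $p$, and $\rho$ refer to the problem for the leaders.
2. Set $D=d+p$, $B=D\ln4+\ln(4m/\beta)$, $k=\lceil 8mB/\gamma\rceil$, and $S=(e(1+k/D))^D$.
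3. For each $j$, draw $n_j=2D\lceil B/(D\gamma\varepsilon_j)\rceil$ new scenarios and assign them to level $j$.
4. Form the *menu* of all solutions obtainable by discarding at most $k$ of these constraints in total.
5. Draw $N'=\lceil 3\gamma^{-2}\varepsilon^{-1}\ln(4mS/\beta)\rceil$ new scenarios. Accept a menu pair if, for every $j$, its cost exceeds $t_j$ in at most $(1+2\gamma)\varepsilon_jN'$ of them.
6. Return an accepted pair with the least $\rho(t)$, or any pair if none is accepted.

**Theorem 1.** *Let Assumption 1 hold, let $\rho$ be a quasiconvex attitude, and let $\eta,\beta\in(0,1/2]$. With probability at least $1-\beta$, the output of Table 1 satisfies*

$$\rho(\hat t)\le\rho^*,\qquad V(\hat\theta,\hat t_j)\le(1+\eta)\varepsilon_j\quad\text{for all }j. \tag{4}$$

*In particular, $\hat\theta$ is $\eta$-optimal. The number of scenarios is at most*

$$C\,\frac{(d+p)\ln(m/\eta)+\ln(1/\beta)}{\varepsilon\eta^2}, \tag{5}$$

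*where $m$ and $p$ may be taken to be their values after step 1.*

### The Limits of Every Scenario Method

A *scenario method* knows $\Theta$, $\Delta$, and $\ell$, but sees $\Pr$ only through $N$ independent scenarios. It returns one design, and may use randomization and unlimited computation.

**Definition 1 (Sample Complexity).** Given $\rho$, the levels, $d$, $\eta$, and $\beta$, let $N^*$ be the least $N$ with the following property. For every $(\Theta,\Delta,\ell)$ satisfying Assumption 1, some scenario method is $\eta$-optimal with probability at least $1-\beta$ under every $\Pr$. If there is no such $N$, set $N^*=\infty$.

The spacing of the levels is measured by

$$g=\min_{0\le j<m}\big(1-\varepsilon_{j+1}/\varepsilon_j\big),\qquad \varepsilon_0:=1.$$

**Theorem 2.** *Let $d,m\ge2$, $0<\eta\le g/64$, and $0<\beta\le1/4$.*

*(a) If $\rho$ is smooth and not quasiconvex, then $N^*=\infty$.*

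*(b) If $\rho$ is smooth and quasiconvex, then*

$$c\,g\,\frac{(d+m)\ln(g/\eta)+\ln(1/\beta)}{\varepsilon\eta^2}\ \le\ N^*\ \le\ C\,\frac{(d+m)\ln(m/\eta)+\ln(1/\beta)}{\varepsilon\eta^2}. \tag{6}$$

*(c) If $\rho$ is a specification, then (6) holds with $d$ in place of $d+m$ on both sides.*

When $g\ge1/2$ and $\eta\le1/m$, both sides of (6) have the order (1). The lower bound holds for each smooth attitude individually, with constants that do not depend on the attitude.

### Further Comments on the Sample Complexity

**The role of $m$.** Each constraint in Table 1 involves only $d+1$ variables, which might suggest that additional levels cost no more than a union bound. Theorem 2 shows that the price depends on how the levels are combined. It is at most logarithmic in $m$ when the ratios between thresholds are fixed beforehand, and at least linear when well-spaced thresholds are traded smoothly against each other.

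**The logarithm.** Inequality (13) of [1] leads to a factor $\ln(1/\eta)$ in the sample size. For two or more well-spaced levels, parts (b) and (c) show that no method avoids this factor. They make no claim for $m=1$.

**Smoothness.** Part (a) needs a regularity condition. The attitude $\min_jt_j/c_j$ is not quasiconvex, yet it is optimized by treating each level separately and keeping the best certified ratio. A user who picks a point on a cost-violation plot acts on an attitude of this kind.

**Many levels.** Step 1 keeps the sample size bounded as the levels become dense. The resulting dependence on $\eta$ is cubic, and this cannot be avoided in general.

**Theorem 3.** *Let $d\ge2$, $\varepsilon\le1/16$, $\eta\le1/128$, $\beta\le1/4$, and $\bar m=\eta^{-1}\ln(1/\varepsilon)$. The supremum of $N^*$ over all finite families of levels in $[\varepsilon,1)$ and all quasiconvex attitudes lies between*

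$$c\,\frac{d+\bar m+\ln(1/\beta)}{\varepsilon\eta^2}\qquad\text{and}\qquad C\,\frac{(d+\bar m)\ln\bar m+\ln(1/\beta)}{\varepsilon\eta^2}.$$

*For specifications, $N^*\le C(d\ln\bar m+\ln(1/\beta))/(\varepsilon\eta^2)$, whatever the number of levels.*

For fixed $d$, $\varepsilon$, and $\beta$, a whole prescribed profile can thus be met with accuracy $N^{-1/2}$, up to logarithms. The worst-case accuracy for quasiconvex trade-offs is $N^{-1/3}$, again up to logarithms.

### A Version for Costs of Finite Resolution

If costs matter only through finitely many thresholds, one data set serves all attitudes, including those chosen after the data are seen.

**Theorem 4.** *Let Assumption 1 hold, let $\mathcal G$ be a fixed set of $M$ thresholds, and let $\varepsilon,\eta,\beta\in(0,1/2]$. From*

$$N\ge C\,\frac{d\ln\big(M/(\varepsilon\eta)\big)+\ln(1/\beta)}{\varepsilon\eta^2}$$

*scenarios, one can construct a finite menu of designs and numbers $\bar V(\theta,t)$ such that, with probability at least $1-\beta$:*

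*(i) $V(\theta,t)\le\bar V(\theta,t)$ for every menu design $\theta$ and every $t\in\mathcal G$;*

*(ii) for every $\theta^\circ\in\Theta$, some menu design $\theta$ satisfies $\bar V(\theta,t)\le(1+\eta)\max\{V(\theta^\circ,t),\varepsilon\}$ for all $t\in\mathcal G$.*

The impossibility in Theorem 2(a) therefore relies on there being no bound on the number of cost values that must be distinguished.

## AN EXAMPLE

Take $\varepsilon_1=50\%$ and $\varepsilon_2=2.5\%$. A user who adds the two quantiles has the attitude $t_1+t_2$ and is served by Table 1. A user who adds them *in decibels* has, equivalently, the attitude $t_1t_2$, which is smooth and not quasiconvex. For this second user, even an arbitrarily large tolerance on the cost does not help.

**Proposition 1.** *Let $\rho(t)=t_1t_2$ at these levels, and let $0<\eta\le1/16$. For every $\Gamma\ge1$ and every $N$, there is a problem with $d=2$, a finite set $\Delta$, and a convex piecewise linear cost, with the following property. For each scenario method using $N$ scenarios, there is a law $\Pr$ under which $\rho(q^\eta(\hat\theta))>\Gamma\rho^*$ with probability greater than $1/4$.*

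## PROOFS

We use the following Chernoff bounds for a sum $X$ of independent Bernoulli variables:

$$\mathbb P\{X\ge a+x\}\le e^{-x^2/(2(a+x))}\ \text{ if }\mathbb EX\le a,\qquad \mathbb P\{X\le a-x\}\le e^{-x^2/(2a)}\ \text{ if }\mathbb EX\ge a. \tag{7}$$

The vector of ones is $\mathbf 1$, and $e_m$ is the last coordinate vector.

### Proof of Theorem 1

**Merging levels.** Giving each level the threshold of its leader preserves quasiconvex attitudes and specifications. A leader's quantile is no larger than the other quantiles in its group, so merging does not increase $\rho^*$. Also, $(1+3\gamma)(1+\gamma)\le1+\eta$. We may therefore assume $\varepsilon_j\ge(1+\gamma)\varepsilon_{j+1}$ and prove (4) with $1+3\gamma$ in place of $1+\eta$.

**Every solution is determined by at most $D$ constraints.** For a finite set of constraints, the least feasible $t\in\mathcal C$ is a continuous function of $\theta$. Hence $\rho$ attains its minimum over the feasible pairs, and does so with $t\in\mathcal T$. The minimizers form a closed convex set, so the solution $x=(\theta_x,t_x)$ exists and is unique.

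The pairs in $\Theta\times\mathcal T$ that are strictly preferred to $x$ form the set

$$P_x=\{\rho(t)<\rho(t_x)\}\ \cup\ \{\rho(t)\le\rho(t_x),\ \|(\theta,t)\|<\|x\|\}.$$

Both parts are convex. To see that their union is convex, suppose $\rho(t)<\rho(t_x)$ and $\rho(t')\le\rho(t_x)$. Choose $s>0$ with $\rho(t+s\mathbf 1)\le\rho(t_x)$. For $0<\lambda\le1$,

$$\rho\big(\lambda t+(1-\lambda)t'\big)<\rho\big(\lambda(t+s\mathbf 1)+(1-\lambda)t'\big)\le\rho(t_x).$$

The set $P_x$ and the constraint sets have empty intersection. By Helly's theorem in dimension $D$, at most $D+1$ of them already have empty intersection. One of these is $P_x$, since all the others contain $x$. Thus $x$ is the solution of a set $I_x$ of at most $D$ constraints. It is then also the solution of every set that contains $I_x$ and consists of constraints satisfied by $x$.

**The menu has at most $S$ elements.** Retain each constraint independently with probability $\pi=D/(D+k)$. A menu element $x$ violates at most $k$ constraints. It is the solution of the retained set whenever $I_x$ is retained and no violated constraint is. This event has probability at least

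$$\pi^D(1-\pi)^k\ge\pi^De^{-D}=1/S.$$

The events for distinct $x$ are disjoint, which proves the claim.

**The menu contains a good pair.** By Fatou's lemma, $V$ is lower semicontinuous. Hence so are the quantiles, and some $\theta^\circ$ attains $\rho^*$. Choose $t^\circ\in\mathcal T$ with $t^\circ\ge q(\theta^\circ)$ and $\rho(t^\circ)=\rho^*$.

Discard exactly the constraints that $(\theta^\circ,t^\circ)$ violates, and let $(\tilde\theta,\tilde t)$ be the solution of the rest. Then $\rho(\tilde t)\le\rho^*$. Since $n_j\le4B/(\gamma\varepsilon_j)$, the expected number of discards is at most $4mB/\gamma$. By (7), the number exceeds $k$ with probability at most $e^{-mB/\gamma}\le\beta/4$. Otherwise, $(\tilde\theta,\tilde t)$ is on the menu.

Fix $j$, condition on the scenarios of the other levels, and define

$$W_j(\theta,t)=\Pr\{\ell(\theta^\circ,\delta)\le t_j^\circ,\ \ell(\theta,\delta)>t_j\}.$$

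Split the scenarios of level $j$ into $2D$ equal blocks. For each choice of $D$ blocks, consider the solution of the retained constraints in those blocks and in the other levels. It is independent of the remaining $n_j/2$ scenarios. The probability that it has $W_j>\gamma\varepsilon_j$ and still satisfies all their retained constraints is at most $e^{-\gamma\varepsilon_jn_j/2}\le e^{-B}$.

The pair $(\tilde\theta,\tilde t)$ arises from one of these at most $4^D$ choices, and it satisfies all retained constraints. Hence

$$\mathbb P\{W_j(\tilde\theta,\tilde t)>\gamma\varepsilon_j\}\le4^De^{-B}=\frac{\beta}{4m}.$$

Now $V(\tilde\theta,\tilde t_j)\le\varepsilon_j+W_j(\tilde\theta,\tilde t)$. With probability at least $1-\beta/2$, the menu therefore contains a pair with value at most $\rho^*$ and with violation at most $(1+\gamma)\varepsilon_j$ at every level.

**The test.** Condition on the scenarios of step 3. By (7), the good pair fails the test at a given level with probability at most $e^{-\gamma^2\varepsilon N'/3}\le\beta/(4mS)$. The same bound holds for the acceptance of any pair with $V(\theta,t_j)>(1+3\gamma)\varepsilon_j$ for some $j$. A union bound proves (4).

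**The number of scenarios.** The spacing of the levels gives $\sum_jn_j\le5B/(\gamma^2\varepsilon)$. Moreover, $1+k/D\le10mB/(\gamma D)$, so

$$\ln S\le D\ln(10m/\gamma)+D\ln(eB/D)\le D\ln(10m/\gamma)+B.$$

Adding $N'$ to $\sum_jn_j$ yields (5). ∎

### A Family of Hard Problems

All the lower bounds use the following construction. Let $m\ge2$, and let $g\in(0,1)$ and the integers $r,n\ge1$ satisfy

$$\varepsilon\le(1-g)\varepsilon_{m-1},\quad 8\eta\le g,\quad(1+2\eta)\varepsilon_1\le1,\quad 4\eta r\le\min\Big\{g,\ \min_{1\le j<m}\Big(1-\frac{\varepsilon_{j+1}}{\varepsilon_j}\Big)\Big\}. \tag{8}$$

In this subsection, $g$ is any number satisfying (8).

Let $\Theta$ be a polytope with vertex set $Z$, where $L=|Z|\ge2$. A system of *caps* consists of functions $\psi_z$, $z\in Z$, each the positive part of an affine function, such that the sets $U_z=\{\theta\in\Theta:\psi_z(\theta)>0\}$ are disjoint and $z\in U_z$. Caps exist because every vertex can be cut off by a nearby hyperplane. They may be multiplied by any positive constant. Put $\Psi=\sum_z\psi_z$.

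For each $j<m$, take a list of $rn$ positive, continuous, convex functions on $\Theta$. Let list $m$ consist of one such function $b_m$. Require all values taken by list $j$ to be smaller than all values taken by list $j+1$.

For $j<m$, let $b_j(\theta)$ be the $n$th smallest value in list $j$ at $\theta$, and let $\tilde b_j(\theta)$ be the $\lceil n/2\rceil$th smallest. Set $\tilde b_m=b_m$.

**Lemma 1.** *There are a finite set $\Delta$, a cost satisfying Assumption 1, and laws $\Pr_z$, $z\in Z$, such that under $\Pr_z$*

$$q(z)=b(z),\qquad q^\eta(\theta)=\tilde b(\theta)+\Psi(\theta)e_m\quad\text{for }\theta\notin U_z. \tag{9}$$

*If $\beta\le1/4$ and a method returns a point of $U_z$ with probability at least $1-\beta$ under each $\Pr_z$, then*

$$N\ge\frac{g\ln(L/\beta)}{160\,\varepsilon\eta^2}. \tag{10}$$

*Proof.* Divide $\Delta$ into bands $0,1,\dots,m$.

Band $m$ has probability $\mu=(1+g/2)\varepsilon$. Its outcomes are the vectors $\sigma\in\{0,1\}^Z$, with cost $b_m+\sum_{z'}\sigma_{z'}\psi_{z'}$. Under $\Pr_z$, conditionally on this band, the coordinates of $\sigma$ are independent. Coordinate $z$ equals one with probability $\varepsilon/\mu$, and every other coordinate equals one with probability $(1+2\eta)\varepsilon/\mu$.

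For $1\le j<m$, band $j$ has one outcome of probability $2\eta\varepsilon_j/n$ for each function in list $j$, with that function as its cost. One further outcome has a constant cost strictly between the ranges of lists $j$ and $j+1$. Its probability is chosen so that bands $j,\dots,m$ have total probability $(1+2\eta)\varepsilon_j$. This probability is nonnegative by (8). For $j=m-1$, use $\mu\le(1-g/2)\varepsilon_{m-1}$ and $2\eta r\le g/2$. For smaller $j$, use $2\eta r\varepsilon_j\le\varepsilon_j-\varepsilon_{j+1}$.

Band $0$ has cost zero and carries the remaining probability.

Let $j<m$, and let $t$ lie between the least and greatest values of list $j$. If $\nu$ members of the list are at most $t$ at $\theta$, then

$$V(\theta,t)=(1+2\eta-2\eta\nu/n)\,\varepsilon_j.$$

For smaller $t$, the violation is at least $(1+2\eta)\varepsilon_j$. So the quantiles at $\varepsilon_j$ and $(1+\eta)\varepsilon_j$ are $b_j(\theta)$ and $\tilde b_j(\theta)$.

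At the last level, any threshold below $b_m(\theta)$ is violated with probability at least $\mu>(1+\eta)\varepsilon$. If $\theta\in U_{z'}$, the only cost value above $b_m(\theta)$ is $b_m(\theta)+\psi_{z'}(\theta)$. It has probability $\varepsilon$ when $z'=z$, and $(1+2\eta)\varepsilon$ otherwise. Outside the caps, no cost exceeds $b_m(\theta)$. This proves (9).

Two of the laws differ only in two coordinates of $\sigma$. Their Kullback–Leibler divergence is

$$2\eta\varepsilon\Big[\ln(1+2\eta)+\ln\frac{g/2}{g/2-2\eta}\Big]\le\frac{20\,\varepsilon\eta^2}{g}.$$

Fix $z_0$. Since the caps are disjoint, there is $z\ne z_0$ such that the event $\{\hat\theta\in U_z\}$ has probability at most $\beta/(L-1)$ under $\Pr_{z_0}$. Under $\Pr_z$, it has probability at least $1-\beta$. The data-processing inequality gives

$$\frac{20N\varepsilon\eta^2}{g}\ge(1-\beta)\ln\frac{L-1}{\beta}-\ln2\ge\frac14\ln\frac{L-1}{\beta}\ge\frac18\ln\frac L\beta .\qquad∎$$

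Since $\rho^*\le\rho(b(z))$ under $\Pr_z$, the bound (10) applies to $N^*$ whenever

$$\rho\big(\tilde b(\theta)+\Psi(\theta)e_m\big)>\rho(b(z))\qquad\text{for all }z\in Z,\ \theta\in\Theta\setminus U_z. \tag{11}$$

### Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, take $r=\lfloor g/(4\eta)\rfloor\ge16$. Then (8) holds and $\ln(r/4)\ge\frac16\ln(g/\eta)$. A construction in fewer than $d$ dimensions is embedded in $\mathbb R^d$.

**Part (a).** Since $\rho$ is continuous and not quasiconvex, there are interior points $t',t''$ of $\mathcal C$ such that the maximum $\rho_0$ of $\rho$ on the segment between them exceeds both endpoint values. Put

$$t(x,y)=t'+x(t''-t')+y\mathbf 1,$$

and let $x_0\in(0,1)$ be the least $x\in[0,1]$ with $\rho(t(x,0))=\rho_0$.

By the implicit function theorem, the equation $\rho(t(x,y))=\rho_0$ defines a $C^2$ graph $y=\varphi(x)$ near $(x_0,0)$, and $\rho>\rho_0$ above this graph. We have $\varphi\ge0$, $\varphi(x_0)=0$, and $\varphi(x)>0$ for $x<x_0$. A concave function with an interior minimum is constant, so $\varphi$ is not concave. Hence $\varphi''>0$ on some interval.

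Let $Z$ consist of $L$ points of the graph over a short subinterval, and let $\Theta=\operatorname{conv}Z$. Every point of $\Theta\setminus Z$ lies strictly above the graph. Take $n=1$, and let every function in list $j$ be the affine function $t_j(x,y)$. The lists are positive and correctly ordered if the subinterval is short enough.

Now $\rho(b(z))=\rho_0$ for every $z\in Z$. The left side of (11) exceeds $\rho_0$ when $\theta\notin Z$, because $\theta$ is above the graph. It also exceeds $\rho_0$ when $\theta\in Z$, because $\Psi(\theta)>0$. Thus (10) holds for every $L$, and $N^*=\infty$.

**The term $d$ in parts (b) and (c).** Let $n=\lfloor d/2\rfloor$, and write $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in\mathbb R^2$. Choose distinct points $v_1,\dots,v_r$ on the unit circle.

Let $Z\subset\{v_1,\dots,v_r\}^n$ be a maximal set of words in which any two agree in fewer than $\lceil n/2\rceil$ positions. A word agrees in at least that many positions with at most $2^nr^{n/2}$ words. Therefore $L\ge(r/4)^{n/2}$. All words lie on a sphere, so they are the vertices of $\Theta=\operatorname{conv}Z$.

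Let $t^\circ$ be any interior point of $\mathcal C$ in part (b), and let $t^\circ=(c_1,\dots,c_m)$ in part (c). For a small $\lambda>0$, let list 1 consist of the functions

$$t_1^\circ+\lambda\|\theta_i-v_a\|,\qquad 1\le i\le n,\quad 1\le a\le r.$$

For $j>1$, let all functions in list $j$ equal $t_j^\circ$. Then $b(z)=t^\circ$ on $Z$, and $\tilde b\ge t^\circ$ on $\Theta$.

Suppose $\tilde b_1(\theta)=t_1^\circ$. Then at least $\lceil n/2\rceil$ components of $\theta$ are extreme points of the unit disk. All words with positive weight in a convex representation of $\theta$ must agree in those components. By the choice of $Z$, there is only one such word, so $\theta\in Z$.

Consequently, $\tilde b(\theta)+\Psi(\theta)e_m$ exceeds $t^\circ$ in its first coordinate if $\theta\notin Z$, and in its last coordinate if $\theta\in Z$. This gives (11) for smooth attitudes and for specifications. Hence

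$$N^*\ge c\,g\,\frac{d\ln(g/\eta)+\ln(1/\beta)}{\varepsilon\eta^2}, \tag{12}$$

which completes part (c).

**The term $m$ in part (b).** We construct a sum of $m-1$ quantiles with $L=r^{m-1}$ isolated global minima in the plane. Take $n=1$, $Z=\{(i,i^2):i=0,\dots,L-1\}$, and $\Theta=\operatorname{conv}Z$. Write $\theta=(x,y)$.

For $0\le j\le m-1$, divide $\{0,\dots,L-1\}$ into consecutive blocks of length $r^j$. Block $u$, numbered from zero, has center $x_{j,u}=ur^j+(r^j-1)/2$. Define

$$A_{j,u}(x)=x_{j,u}^2-2x_{j,u}x,\qquad G_j(x)=\min_uA_{j,u}(x).$$

Since $A_{j,u}(x)=(x-x_{j,u})^2-x^2$, the minimum at an integer $i\in\{0,\dots,L-1\}$ is attained only by $u=\lfloor i/r^j\rfloor$. The function $G_{m-1}$ is affine.

Set $\Lambda_0=1$. For $1\le j\le m-1$ and $0\le a<r$, define the convex functions

$$f_j^a(x)=\max_u\big[\Lambda_{j-1}A_{j-1,\,ru+a}(x)-\Lambda_jA_{j,u}(x)\big].$$

Choose $\Lambda_1,\Lambda_2,\dots$ successively, each positive and so large that the maximum is attained at $u=\lfloor i/r^j\rfloor$ for every $a$ and every $x=i\in\{0,\dots,L-1\}$.

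For any $x$, evaluating the bracket at an index $u$ that attains $G_j(x)$ gives

$$\min_af_j^a(x)\ge\Lambda_{j-1}G_{j-1}(x)-\Lambda_jG_j(x). \tag{13}$$

At $x=i$, equality holds: choose $a$ so that $r\lfloor i/r^j\rfloor+a=\lfloor i/r^{j-1}\rfloor$.

Add the affine function $y+\Lambda_{m-1}G_{m-1}(x)$ to each $f_1^a$, keeping the notation. The right sides of (13) telescope, and

$$F(\theta):=\sum_{j=1}^{m-1}\min_af_j^a(\theta)\ \ge\ y+G_0(x)=(y-x^2)+\min_i(x-i)^2,$$

with equality on $Z$. Since $y\ge x^2$ on $\Theta$, the continuous function $F$ vanishes on $Z$ and is positive elsewhere.

Fix an interior point $t^\circ$ of $\mathcal C$, and let $w=\nabla\rho(t^\circ)$, which has positive entries. For $j<m$, let list $j$ consist of the functions $t_j^\circ+\lambda f_j^a/w_j$, and let $b_m=t_m^\circ$. Fix caps with sum $\Psi_0$ and multiply them by $\lambda$. For small $\lambda>0$, the lists are positive and correctly ordered. As $\lambda\to0$, uniformly in $\theta$ and $z$,

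$$\rho\big(\tilde b(\theta)+\Psi(\theta)e_m\big)-\rho(b(z))=\lambda\big[F(\theta)+w_m\Psi_0(\theta)\big]+o(\lambda).$$

The bracket is continuous and positive on the compact set $\Theta$. So (11) holds for small $\lambda$, and

$$N^*\ge\frac{g\,[(m-1)\ln r+\ln(1/\beta)]}{160\,\varepsilon\eta^2}. \tag{14}$$

Averaging (12) and (14) gives the lower bound in (6). ∎

### Proof of Theorem 3

After step 1 of Table 1, at most $1+\ln(1/\varepsilon)/\ln(1+\gamma)\le C\bar m$ levels remain. Since $\bar m\ge1/\eta$, both upper bounds follow from (5).

For the lower bound, let $\rho$ be the sum of the coordinates. The levels $1/2$ and $\varepsilon$ give the terms $d$ and $\ln(1/\beta)$ through (12). For the remaining term, take

$$\varepsilon_m=\varepsilon,\qquad \varepsilon_j=2\varepsilon(1+16\eta)^{m-1-j}\quad(j<m),$$

with $m$ as large as possible subject to $\varepsilon_1\le1/2$. Then

$$m-1\ge\frac{\ln(1/(4\varepsilon))}{16\eta}\ge\frac{\bar m}{32}.$$

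Conditions (8) hold with $g=1/2$ and $r=2$. They are the only conditions on the levels used to derive (14), so $N^*\ge c\bar m/(\varepsilon\eta^2)$. ∎

### Proof of Theorem 4

Put $\gamma=\eta/7$, so that $(1+\gamma)^5\le1+\eta$. Let $\hat V$ be the empirical violation probability, and write $V_+=\max\{V,\varepsilon\}$ and $\hat V_+=\max\{\hat V,\varepsilon\}$.

Consider the $NM$ constraints $\ell(\theta,\delta_i)\le t$, with $t\in\mathcal G$. For each feasible set of at most $d$ of them, put its feasible point of least norm on the menu. There are at most $S=(eNM/d)^d$ such sets. Define $\bar V=(1+\gamma)\hat V_+$.

For any $\theta^\circ$, consider the point of least norm that satisfies all the constraints satisfied by $\theta^\circ$. By Helly's theorem, this point $\theta$ is on the menu. By construction,

$$\hat V(\theta,t)\le\hat V(\theta^\circ,t)\qquad\text{for all }t\in\mathcal G. \tag{15}$$

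For a fixed design and threshold, (7) shows that each of the inequalities

$$V_+\le(1+\gamma)\hat V_+,\qquad \hat V_+\le(1+\gamma)V_+ \tag{16}$$

fails with probability at most $e^{-c\gamma^2\varepsilon N}$. The bound for the first also holds when the design depends on $d$ specified scenarios: apply (7) to the other $N-d\ge(1-\gamma/4)N$. Thus (i) fails with probability at most $MSe^{-c\gamma^2\varepsilon N}$.

For (ii), classify the designs by the integer parts of $\log_{1+\gamma}(V_+(\theta,t)/\varepsilon)$, $t\in\mathcal G$. There are at most $K^M$ classes, where $K=1+\lfloor\log_{1+\gamma}(1/\varepsilon)\rfloor$. Fix one representative of each class.

By (15) and (16), for each representative, a random menu contains with probability at least $1/2$ a design whose $V_+$ is at most $(1+\gamma)^2$ times that of the representative throughout $\mathcal G$. With positive probability, $J=\lfloor M\log_2K\rfloor+1$ independent menus together do so for all representatives. Hence there is a deterministic set $\mathcal N$ of at most $JS$ designs such that every $\theta^\circ$ has a counterpart $\theta'\in\mathcal N$ with

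$$V_+(\theta',t)\le(1+\gamma)^3V_+(\theta^\circ,t)\qquad\text{for all }t\in\mathcal G.$$

Require the first inequality in (16) on the actual menu, and the second on $\mathcal N$. The total failure probability is at most $M(J+1)Se^{-c\gamma^2\varepsilon N}$, which is at most $\beta$ for the stated $N$. Applying (15) to $\theta'$ now gives a menu design $\theta$ with

$$\bar V(\theta,t)\le(1+\gamma)\hat V_+(\theta',t)\le(1+\gamma)^5V_+(\theta^\circ,t)\qquad\text{for all }t\in\mathcal G.\qquad∎$$

### Proof of Proposition 1

Apply Lemma 1 with $g=1/2$, $r=n=1$, and $\beta=1/4$. Let $K=25\Gamma^2$, and let $\Theta$ be the convex hull of the points $z_i=(K^{-i},K^i)$, $i=1,\dots,L$. Then $\theta_1\theta_2\ge1$ on $\Theta$. Let the two lists consist of $\theta_1$ and $\theta_2$, respectively, and set

$$\psi_i(\theta)=K^L\big(5\Gamma-K^i\theta_1-K^{-i}\theta_2\big)_+ .$$

These are caps. Indeed, $\psi_i(z_i)>0$, and if two of them were positive at the same $\theta$, then $\theta_1\theta_2<25\Gamma^2/K=1$.

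Suppose that a convex combination $\theta=\sum_iw_iz_i$ satisfies $\theta_1\theta_2\le\Gamma$. Since

$$\theta_1\theta_2\ge K\sum_{i<i'}w_iw_{i'}\ge\frac K2\Big(1-\max_iw_i\Big),$$

some $w_i$ is at least $1/2$. For this $i$, we have $\theta_1\ge K^{-i}/2$ and $\theta_2\ge K^i/2$. It follows that $K^i\theta_1\le2\Gamma$ and $K^{-i}\theta_2\le2\Gamma$, and hence $\Psi(\theta)\ge K^L\Gamma$.

Because $\theta_1\ge K^{-L}$, we conclude that $\theta_1(\theta_2+\Psi(\theta))>\Gamma$ everywhere on $\Theta$. Under $\Pr_z$, we have $\rho^*\le1$. By (9), every design with $\rho(q^\eta(\theta))\le\Gamma\rho^*$ therefore lies in $U_z$. Choosing $L$ so large that (10) fails completes the proof. ∎
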